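# When Can an Optimal Linear Dose Rule Be Learned in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Chen, Zeng, and Kosorok (2016) estimate an individualized dose rule by maximizing a kernel-smoothed estimate of its value $\mathcal V$. In their discussion of that work, Luedtke and van der Laan (2016), henceforth LL, show that the regret

$$\mathcal R(\hat f_n)\equiv\sup_f\mathcal V(f)-\mathcal V(\hat f_n)$$

of a plug-in rule can be close to $n^{-1}$. They assume that each patient's dose–response curve is concave near its maximum and separated from the maximum elsewhere. Their first theorem bounds the curvature away from zero. Their second only asks that curvature below $t$ have probability $O(t^\beta)$, and its rate approaches that of the first as $\beta$ grows. They also suggest that value-based methods may be preferable when there are many covariates.

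This concavity is local. A curve may have many peaks, so the value need not be concave in the coefficients of a linear rule. We ask whether the conditions that make the regret small also make a good rule *computable* when the number $d$ of covariates is large.

We know of no earlier answer. The guarantees of Chen, Zeng, and Kosorok (2016), Kallus and Zhou (2018), and Ai, Fang, and Xie (2024) concern the global maximizer of a nonconcave criterion. The fast rates of Wang, Blanchet, and Glynn (2026), like those of LL, start from an accurate estimate of the whole outcome regression. In the closely related problem of linear modal regression, Pensia, Jog, and Loh (2019) use an $O(n^d)$ search, and Ota, Kato, and Hara (2019) avoid the nonconvexity by assuming linear quantiles. The nearest distribution-free polynomial-time result that we know is that of Diakonikolas, Park, and Tzamos (2021), in which the response equals a linear function with conditional probability above $1/2$.

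The binary treatment case suggests a negative answer. There, learning a linear threshold rule with treatment effects bounded away from zero includes learning a halfspace under Massart noise, which is cryptographically hard (Diakonikolas et al. 2022). For doses, we find that the answer depends on which of LL's two conditions holds.

- **Section 3:** If the curvature is bounded away from zero, an optimal linear rule can be learned in polynomial time and at a fast rate. This holds for every covariate distribution, and the curves may depend on the covariates arbitrarily.
- **Section 4:** The exponent of $d$ in the running time is of order $\kappa^{1/3}$, for a condition number $\kappa$. This order is optimal under the standard hardness conjecture for noisy sparse parities.
- **Section 5:** Under LL's second condition, no polynomial statistical query algorithm exists, however large $\beta$ is.

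## 2. Linear Dose Rules Under Local Concavity

We observe $n\ge2$ independent copies of $(X,A,R)\sim P_0$, with covariates $X\in\mathbb R^d$, dose $A\in[0,1]$, and outcome $R\in[0,1]$. The dose has a known conditional density $g(a\mid x)\ge g_0>0$. Let $m_0(a,x)\equiv\mathbb E[R\mid A=a,X=x]$, $m_0^\star(x)\equiv\max_a m_0(a,x)$, and $\mathcal V(f)\equiv\mathbb E[m_0(f(X),X)]$. Dots denote derivatives in $a$. We assume the following for almost every $x$.

**(LIN)** The curve $m_0(\cdot,x)$ has a unique maximizer $f_{\rm opt}(x)\in(0,1)$, and $f_{\rm opt}$ is affine.

**(SM)** For an integer $s\ge3$, $m_0(\cdot,x)\in C^s[0,1]$, with $|\partial_a^3m_0|\le\gamma$ and $|\partial_a^sm_0|\le L$.

We assume nothing about the law of $X$, the size of the coefficients of $f_{\rm opt}$, or the smoothness of $m_0$ in $x$.

Let $B_\delta(x)$ be the set of doses at distance less than $\delta(x)$ from $f_{\rm opt}(x)$. Keeping LL's numbering, define the separation and concavity events

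$$\mathcal E_3(\epsilon)\equiv\{x: m_0^\star(x)\ge m_0(a,x)+\epsilon\text{ for all }a\notin B_\delta(x)\},$$

$$\mathcal E_4(t)\equiv\{x:\ddot m_0(a,x)\le-t\text{ for all }a\in B_\delta(x)\}.$$

Both of LL's theorems assume that $P_0\{\mathcal E_3(\epsilon)\}=1$. The first adds $P_0\{\mathcal E_4(\tau)\}=1$ for some $\tau>0$. With $c=\min(\tau/2,\epsilon)$, this gives quadratic growth:

**(QG)** For almost every $x$ and all $a\in[0,1]$, $\;m_0^\star(x)-m_0(a,x)\ge c\{a-f_{\rm opt}(x)\}^2$.

Define the condition number $\kappa\equiv\max(1,\gamma/c)$. Conversely, under (LIN) and (SM), condition (QG) gives both events probability one with $\delta=1/\kappa$, $\tau=c$, and $\epsilon=c/\kappa^2$. Thus (QG) restates LL's first concavity condition in this model.

## 3. A Polynomial-Time Estimator Under Uniform Concavity

### Intuition

Suppose first that each curve is a polynomial of degree $k$ in the dose. The value of an affine rule $f$ is then linear in $(f,f^2,\dots,f^k)$. Replace these powers by arbitrary polynomials in $x$ of the same degrees, requiring only that for each patient they be the moments of a randomized dose. The resulting problem is convex and has dimension about $d^k$. It is also exact, because no randomized dose beats $f_{\rm opt}(x)$.

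For general curves there is an approximation error of order $\gamma k^{-3}$. To remove it without increasing $k$, we would like to approximate each curve again in a narrower window around the current rule. However, a rule that is accurate on average may be far off in a small subgroup, and that subgroup may be the only one that identifies some coefficient.

We therefore require accuracy under *every low-degree polynomial reweighting* of the patients. Since $f_{\rm opt}$ is optimal under all reweightings, such a rule can be found by solving a zero-sum game. Halving a window of radius $r$ lowers the degree of the protected reweightings by $O(1+(\kappa r)^{1/3})$, and these losses sum to $O(\kappa^{1/3})$. At radius $1/\kappa$ we obtain a polytope on which gradient ascent succeeds.

Moment relaxations and low-degree approximation are familiar from Lasserre (2001) and Kalai et al. (2008). Kallus (2021) uses the invariance of an optimal rule under reweighting to reduce variance, and Hébert-Johnson et al. (2018) study accuracy over a whole class of subpopulations. The step we add is Lemma 3, which trades the degree of the reweightings for the radius of the window.

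### The estimator

We identify functions of $x$ with their vectors of values at $X_1,\dots,X_n$. Products are coordinatewise, $P_nv$ is the average of $v$, and $\|v\|^2\equiv P_nv^2$. Let $\mathcal P_j\subseteq\mathbb R^n$ consist of the polynomials of degree at most $j$, so that $\dim\mathcal P_j\le(d+1)^j$. Put

$$W_j\equiv\mathcal P_j\cap[0,1]^n,\qquad \zeta_j\equiv(d+1)^j\,\frac{\log n}{n}.$$

Write $m_i\equiv m_0(\cdot,X_i)$, and let $f_*\in W_1$ be the vector of optimal doses. In this section and its proofs, $C$ denotes constants depending only on $(s,L,\gamma,c,g_0)$.

*One-patient curve estimates.* Let $\ell_0,\dots,\ell_{s-1}$ be the orthonormal polynomials for the weight $t(1-t)$ on $[0,1]$. Let $\Phi(u,t)\equiv\{t(1-t)\}_+\sum_l\ell_l(u)\ell_l(t)$. For $\nu\in\{0,1\}$ and $h\in(0,1]$, define

$$\hat m^{[\nu]}_{i,h}(a)\equiv\frac{R_i}{g(A_i\mid X_i)\,h^{1+\nu}}\,(\partial_u^\nu\Phi)\Big(a,\frac{A_i-(1-h)a}{h}\Big).$$

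Its mean given $X_i$ is $h^{-\nu}\int_0^1(\partial_u^\nu\Phi)(a,t)\,m_i((1-h)a+ht)\,dt$. The kernel $\Phi$ reproduces polynomials of degree below $s$. Hence, by Taylor's theorem,

$$\big|\mathbb E[\hat m^{[\nu]}_{i,h}(a)\mid X_i]-\partial_a^\nu m_i(a)\big|\le Ch^{s-\nu}\qquad\text{for all }a\in[0,1].\tag{1}$$

The magnitude, conditional second moment, and Lipschitz constant of $\hat m^{[\nu]}_{i,h}$ are all at most $Ch^{-3}$.

*One round.* A round takes a rule $f\in W_1$, a radius $r\le1$, and a degree $p$. Let $e\equiv cr^2/56$. Let $k$ be the smallest even integer that is at least $\max\{4,(56C_1\kappa r)^{1/3}\}$, where $C_1$ is the universal constant of Lemma 1. For each $b\in[0,1]$, that lemma gives a linear operator $T_b$ that approximates a curve near $b$ by a polynomial of degree $k$. With a small constant bandwidth $h_0$, set

$$E_b(a)\equiv e\Big\{2+\Big(\frac{a-b}{r}\Big)^k\Big\},\qquad \hat\psi_i\equiv T_{f_i}\hat m^{[0]}_{i,h_0}-E_{f_i}.$$

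Let $\Pi_p$ be the set of tuples $y=(y_0,\dots,y_k)$ with the following two properties:

- For each $j$, $y_j\in\mathcal P_{p+j}$ and $0\le y_j\le y_0\le1$.
- For each $i$, some nonnegative measure $\mu_i$ on $\{0,1/n,\dots,1\}$ has mass $y_{0i}$ and satisfies $|\int a^jd\mu_i-y_{ji}|\le k/n$ for $1\le j\le k$.

This polytope contains $(w,wf',\dots,wf'^k)$ whenever $w\in W_p$ and $f'\in W_1$. Let $\Pi\equiv\{\pi\in\Pi_0:\pi_0=1\}$. For polynomials $\psi_i(a)=\sum_j\psi_{ij}a^j$, define

$$y[\psi]_i\equiv\sum_j\psi_{ij}y_{ji},\qquad G_\psi(\pi,y)\equiv P_n\{y[\psi]-y_0\,\pi[\psi]\}.$$

Thus $G_\psi(\pi,y)$ measures how much a challenger $y$ gains over $\pi$ in the population weighted by $y_0$. The round computes

$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\ \max_{y\in\Pi_p}\ \{G_{\hat\psi}(\pi,y)-7eP_ny_0\}\tag{2}$$

and returns $f^+\equiv\hat\pi_1\in W_1$. Dualizing the inner maximum turns (2) into one linear program.

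*The schedule.* Start at $f=1/2$ and perform $J\equiv\lceil\log_2\kappa\rceil$ rounds, with radii $r_l=2^{-l}$ for $0\le l<J$. Let $k_l$ be the value of $k$ in round $l$. That round uses $p=2+\sum_{l'>l}k_{l'}$. The total degree is

$$q\equiv2+\sum_{l<J}k_l\le C_0\kappa^{1/3},$$

where $C_0$ is universal. Call the resulting rule $\bar f$.

*Gradient ascent.* With a constant $C_2$ specified in the proof, let

$$\mathcal C\equiv\{f\in W_1: P_n(w|f-\bar f|)\le2^{-J}P_nw+C_2\zeta_q\text{ for all }w\in W_2\}.$$

Let $\Lambda\equiv8+\gamma$, $\eta\equiv c/\Lambda^2$, and $h\equiv\min(1,\zeta_1)^{1/(2s+1)}$. Starting at $\bar f$, repeat $C\log n$ times: replace $f$ by the Euclidean projection onto $\mathcal C$ of the vector with entries $f_i+\eta\,\hat m^{[1]}_{i,h}(f_i)$. Finally, let $\hat f_n$ be any affine function with the resulting sample values, clipped to $[0,1]$.

**Theorem 1 [Curvature bounded away from zero].** *Suppose that (LIN), (SM), and (QG) hold. With probability at least $1-1/n$,*

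$$\mathcal R(\hat f_n)\le C\left\{\Big(\frac{d\log n}{n}\Big)^{\frac{2s-2}{2s+1}}+\frac{d^{\,q}\log n}{n}\right\},\qquad q\le C_0\kappa^{1/3}.$$

*The estimator is computed by $\lceil\log_2\kappa\rceil$ linear programs and $C\log n$ convex quadratic programs, each of size $C(nd^q)^{O(1)}$.*

Regret $\Delta$ is therefore attained with $C(d^{\kappa^{1/3}}/\Delta)^{O(1)}$ observations and time, up to a polynomial in the bit length of the data. The first term of the bound dominates once $n$ exceeds a fixed power of $d$. For fixed $d$ it is, up to the logarithm, the square of the usual rate for locating the peak of a single curve (Müller 1985). It approaches $n^{-1}$ as $s$ grows, although the outcome regression itself is never estimated consistently.

## 4. The Exponent of the Dimension

Say that an algorithm *attains regret $\Delta$* on a family of laws if, under each of them, it returns a rule with regret at most $\Delta$ with probability at least $3/4$. The rule need not be linear. Time bounds cover both finding the rule and evaluating it.

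We use two standard notions of hardness. In the *noisy $k$-sparse parity problem*, one observes copies of $(Z,Y)$, with $Z$ uniform on $\{-1,1\}^d$ and $Y\in\{-1,1\}$. One must test $\mathbb E[Y\mid Z]=0$ against $\mathbb E[Y\mid Z]=\frac12\prod_{i\in S}Z_i$ for an unknown $k$-set $S$. This is conjectured to require time $d^{\Omega(k)}$; see Valiant (2015) for algorithms.

A *statistical query (SQ) algorithm with budget $N$* (Kearns 1998) accesses $P_0$ through at most $N$ adaptively chosen functions $\varphi(X,A,R)\in[-1,1]$. For each, it receives an arbitrary number within $1/N$ of $P_0\varphi$. Its computation is otherwise unrestricted.

**Theorem 2 [The order of the exponent is sharp].** *For each $k\ge1$ and $d\ge k$, there is a family of laws satisfying (LIN), (SM), and (QG), with constants free of $d$ and with $\kappa\le C_3k^3$ for a universal $C_3$, such that the following hold.*

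*(a) An algorithm attaining regret $1/16$ on the family yields a test for noisy $k$-sparse parity with error probabilities at most $1/3$. The test calls the algorithm once, evaluates its rule $O(k^2)$ times, and otherwise uses $O(d)$ elementary operations per observation.*

*(b) For all large $d$, no SQ algorithm with budget $d^{k/4}$ attains regret $1/16$ on the family.*

Under the conjecture, Theorems 1 and 2 identify the cost of dose finding in the dimension as $d^{\Theta(\kappa^{1/3})}$. The hard family has uniform doses and independent covariates with a known law. Allowing arbitrary covariate distributions therefore costs only a constant factor in the exponent.

## 5. Hardness Under a Curvature Margin

LL's second theorem keeps the separation $\epsilon$ fixed, so that all nearly optimal doses still lie in a region of concavity. It only allows the curvature there to be small for a few patients. This has little effect on their rate when $\beta$ is large, but it changes the computational problem.

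**Theorem 3 [Curvature small with low probability].** *For each $s\ge3$ there are positive constants $\gamma,L,\epsilon,\delta$ with the following property. Let $F:(0,\infty)\to(0,\infty)$ be nondecreasing with $F(1)\ge1$. Let $\mathcal M_F$ be the family of laws with uniform doses that satisfy (LIN), (SM), and*

$$P_0\{\mathcal E_3(\epsilon)\}=1,\qquad P_0\{X\notin\mathcal E_4(t)\}\le F(t)\quad\text{for all }t>0.$$

*For every $k$ there is a $\Delta_k>0$ such that, for all large $d$, no SQ algorithm with budget $d^{k/4}$ attains regret $\Delta_k$ on $\mathcal M_F$. In particular, no SQ algorithm attains every regret $\Delta$ with budget polynomial in $(d,1/\Delta)$.*

The choice $F(t)=t^\beta$ is LL's second condition, and the theorem applies just as well to $F(t)=e^{1-1/t}$. The obstacle is not a lack of data. For fixed $\Delta$, globally maximizing $n^{-1}\sum_i\hat m^{[0]}_{i,h}(f(X_i))$ over clipped affine rules, with a small fixed $h$, attains regret $\Delta$ from $O(d)$ observations. This follows from (1) and the usual Vapnik–Chervonenkis bound.

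The construction uses two groups of patients that conceal each other. A rare group has its optimum on a plateau of its own. Small changes at suboptimal doses in the common group hide that plateau from low-degree statistics. In return, small changes at suboptimal doses in the rare group hide the slight curvature that locates the common group's optimum.

## 6. Discussion

LL's two concavity conditions give nearly the same statistical rate but behave differently in computation. The first gives polynomial time even for curves with many peaks. The second does not suffice for SQ algorithms, and neither does any other positive bound on the lower tail of the curvature.

Theorem 3 is unconditional, but it concerns a restricted model of computation, and we have not shown that our estimator can be implemented in that model. A reduction like Theorem 2(a) for $\mathcal M_F$ would strengthen the comparison. Theorem 1 assumes a unique optimal dose and smoothness over the whole dose range, whereas LL allow ties and need smoothness only near the optima. The estimator also uses the model constants, and $C$ grows quickly with $\kappa$, so we do not expect it to be practical without further work.

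The proof of Theorem 1 uses doses and outcomes only through $\hat m^{[\nu]}_{i,h}$. If $R_i/g(A_i\mid X_i)$ is replaced by $1$, and $\Lambda$ by a bound on the second derivative, the proof applies with $m_0$ equal to a bounded conditional density of $A$. It thus also gives a polynomial-time estimator for linear modal regression with multimodal, covariate-dependent errors.

## 7. Proofs

### The estimator

We give three lemmas before proving Theorem 1. We condition on $X_1,\dots,X_n$ until the population step of that proof.

**Lemma 1.** *Let $k\ge4$ be even and $r\in(0,1]$. There are linear maps $T_b$, $b\in[0,1]$, from $C[0,1]$ to the polynomials of degree at most $k$ such that $|m'''|\le\gamma$ implies*

$$|T_bm(a)-m(a)|\le C_1\gamma\,(r/k)^3\Big\{1+\Big(\frac{a-b}{r}\Big)^k\Big\}\qquad\text{for all }a\in[0,1],$$

*with $C_1$ universal. Each coefficient of $T_bm$ is a linear combination of $2k$ values of $m$, with nodes and weights that are Lipschitz in $b$.*

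**Proof.** Let $F_j(\theta)=\sum_{|l|<j}(1-|l|/j)e^{il\theta}\ge0$ be the Fejér kernel, and let $\theta_l=\pi l/k$. Define the discrete de la Vallée Poussin operator on $[-1,1]$ by

$$(Tv)(\cos\theta)=\frac1{2k}\sum_{l=0}^{2k-1}v(\cos\theta_l)\,(2F_k-F_{k/2})(\theta-\theta_l).$$

Averaging over the $\theta_l$ is exact for trigonometric polynomials of degree below $2k$. Hence $T$ fixes polynomials of degree at most $k/2$ and has norm at most $3$. Let $\rho=8r$, and let $T_b$ be $T$ transported affinely to $I=[b-\rho,b+\rho]\cap[0,1]$. The last claim of the lemma holds because $|I|\ge\min(\rho,1)$.

On $I$, Jackson's theorem (DeVore and Lorentz 1993) bounds the error by a universal multiple of $\gamma(r/k)^3$.

Now let $a\in[0,1]\setminus I$, so that $|a-b|>\rho$ and $|I|\ge\rho$. Let $P$ be the quadratic Taylor polynomial of $m$ at $b$. The polynomial $T_bm-P=T_b(m-P)$ is bounded by $\gamma\rho^3/2$ on $I$. By Chebyshev's extremal inequality, a polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^k$ at $|z|\ge1$. The affine image $z$ of $a$ satisfies $|z|\le2|a-b|/\rho$. Therefore

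$$|T_bm(a)-m(a)|\le\frac{\gamma\rho^3}{2}\Big(\frac{4|a-b|}{\rho}\Big)^k+\frac{\gamma|a-b|^3}{6}\le\gamma\rho^3\,2^{-k}\Big(\frac{a-b}{r}\Big)^k.$$

Since $k^32^{-k}$ is bounded, the result follows. $\square$

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent centered random functions on $[0,1]$ whose magnitudes, pointwise variances, and Lipschitz constants are at most $B\ge1$. For $j\ge1$, with probability at least $1-n^{-2}$,*

$$\Big|\frac1n\sum_i\xi_i(f_i)v_i\Big|\le C\big\{\|v\|\sqrt{B\zeta_j}+B\zeta_j\big\}\qquad\text{for all }f\in W_1,\ v\in\mathcal P_j\cap[-1,1]^n.$$

**Proof.** Both index sets lie in the supremum-norm unit ball of a space of dimension at most $(d+1)^j$. Each therefore has a $1/n$-net of size at most $(3n)^{(d+1)^j}$. For fixed $(f,v)$, the summands are bounded by $B$ and their variances sum to at most $nB\|v\|^2$. Bernstein's inequality and a union bound give the claim on the nets. Moving to a net point changes the left side by at most $2B/n$ and $\|v\|$ by at most $1/n$. $\square$

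Call $f\in W_1$ *$(p,r,z)$-accurate* if

$$P_n\{w(f-f_*)^2\}\le r^2P_nw+z\qquad\text{for all }w\in W_p.$$

**Lemma 3.** *Consider a round with parameters $(p,r,k)$, where $p+k\le q$. If $h_0$ is a sufficiently small constant, the following holds with probability at least $1-Cn^{-2}$. For every $z\ge0$ and every $(p+k,r,z)$-accurate input $f$, the output $f^+$ is $(p,\,r/2,\,C(z+\zeta_q))$-accurate.*

**Proof.** Write $z'=z+\zeta_q$. Let $\tilde m_i$ be the conditional mean of $\hat m^{[0]}_{i,h_0}$, and put $\psi_i=T_{f_i}\tilde m_i-E_{f_i}$. The $T_b$ are uniformly bounded operators on $C[0,1]$. By (1), we can therefore choose $h_0$ so that $|T_b(\tilde m_i-m_i)|\le e$ for all $b$ and $i$. The choice of $k$ gives $C_1\gamma(r/k)^3\le e$. Lemma 1 then shows that

$$m_i-2E_{f_i}\le\psi_i\le m_i\quad\text{on }[0,1].\tag{3}$$

The coefficients of $\psi_i$ are bounded by $C$. Thus any $y\in\Pi_p$, with associated measures $\mu_i$, satisfies

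$$y[\psi]_i\le\int m_i\,d\mu_i+C/n.\tag{4}$$

We first bound the approximation error at the optimal rule. Let $u=f-f_*$ and $w\in W_p$. The vectors $w,wu^2,\dots,wu^{k-2}$ all belong to $W_{p+k}$. Applying accuracy to each in turn gives $P_n(wu^k)\le r^kP_nw+kz$. Let $\pi^*=(1,f_*,\dots,f_*^k)\in\Pi$. By (3),

$$P_n(w\,\pi^*[\psi])\ge P_n(wm_0^\star)-6eP_nw-Cz\qquad\text{for all }w\in W_p.\tag{5}$$

Next we bound the noise. Let $\xi_{ij}(b)$ be the coefficient of $a^j$ in $T_b(\hat m^{[0]}_{i,h_0}-\tilde m_i)$. For each $j$, these functions satisfy the hypotheses of Lemma 2 with $B=C$. Moreover,

$$G_{\hat\psi}(\pi,y)-G_\psi(\pi,y)=\sum_{j=1}^k\frac1n\sum_i\xi_{ij}(f_i)\,(y_j-y_0\pi_j)_i.$$

The vector $y_j-y_0\pi_j$ lies in $\mathcal P_q$ and is bounded in absolute value by $y_0\le1$. Its squared norm is thus at most $P_ny_0$. Outside an event of probability $kn^{-2}$, we obtain, simultaneously for all $f$, $\pi$, and $y$,

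$$|G_{\hat\psi}(\pi,y)-G_\psi(\pi,y)|\le C\sqrt{\zeta_qP_ny_0}+C\zeta_q\le eP_ny_0+C\zeta_q.\tag{6}$$

By (4) and (5), $G_\psi(\pi^*,y)\le6eP_ny_0+Cz'$ for every $y\in\Pi_p$. By (6), the value of the game (2) is at most $Cz'$. Another use of (6) gives

$$G_\psi(\hat\pi,y)\le8eP_ny_0+Cz'\qquad\text{for all }y\in\Pi_p.\tag{7}$$

The measures $\hat\mu_i$ associated with $\hat\pi$ are probability measures with means within $k/n$ of $f_i^+$. Hence (4), (QG), and Jensen's inequality give

$$\hat\pi[\psi]\le m_0^\star-c(f^+-f_*)^2+C/n.$$

Take $y=(w,wf_*,\dots,wf_*^k)$ in (7), and use this inequality together with (5). The result is

$$cP_n\{w(f^+-f_*)^2\}\le14eP_nw+Cz'.$$

Since $14e/c=r^2/4$, the lemma follows. $\square$

**Proof of Theorem 1.** Regret is at most one, so we may assume that $n$ exceeds a constant and that $\zeta_q\le1$.

The initial rule is $(q,1,0)$-accurate. Lemma 3 is uniform in its input, so it applies even though the rounds share the same data. It shows that $\bar f$ is $(2,r,C\zeta_q)$-accurate, where $r=2^{-J}\le1/\kappa$. The inequality $|t|\le t^2/(2r)+r/2$ then gives

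$$P_n(w|f_*-\bar f|)\le rP_nw+C_2\zeta_q\qquad\text{for all }w\in W_2,$$

for a constant $C_2$. With this choice of $C_2$, we have $f_*\in\mathcal C$.

Let $f\in\mathcal C$ and $u=f-f_*$. Since $u^2\in W_2$, the triangle inequality gives

$$P_n|u|^3\le2r\|u\|^2+2C_2\zeta_q.$$

At the optimal dose, $\dot m_i=0$ and $\ddot m_i\le-2c$. A second difference at $0,1/2,1$ shows that $|\ddot m_i|\le8$ somewhere, so $|\ddot m_i|\le\Lambda$ everywhere. Write $\dot m(f)$ for the vector with entries $\dot m_i(f_i)$. Then $\|\dot m(f)\|\le\Lambda\|u\|$. Taylor's theorem and $\gamma r\le c$ also give

$$P_n\{\dot m(f)u\}\le-2c\|u\|^2+\tfrac\gamma2P_n|u|^3\le-c\|u\|^2+C\zeta_q.$$

With $\varrho\equiv(1-c^2/\Lambda^2)^{1/2}<1$, it follows that

$$\|u+\eta\dot m(f)\|\le\varrho\|u\|+C\sqrt{\zeta_q}.$$

Let $f'$ be the next iterate and $u'=f'-f_*$. Since $f'$ is a projection onto a convex set containing $f_*$,

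$$\|u'\|^2\le\frac1n\sum_i\{u_i+\eta\hat m^{[1]}_{i,h}(f_i)\}\,u_i'.$$

Apply (1), and apply Lemma 2 with $j=1$ and $B=Ch^{-3}$. Since $\zeta_1h^{-3}=h^{2s-2}$,

$$\|u'\|^2\le\|u'\|\big\{\varrho\|u\|+C\sqrt{\zeta_q}+Ch^{s-1}\big\}+Ch^{2s-2}.$$

Thus $\|u'\|\le\varrho\|u\|+C(\sqrt{\zeta_q}+h^{s-1})$. After $C\log n$ steps, $\|\hat f_n-f_*\|^2\le C(\zeta_q+h^{2s-2})$.

We now pass to the population. Clipped affine functions have uniform $L_2$ covering numbers at most $(C/t)^{Cd}$ at scale $t$. By Györfi et al. (2002, Theorems 9.4, 9.5, and 11.2), with probability at least $1-n^{-2}$ they all satisfy

$$\|f-f_{\rm opt}\|_{L_2(P_0)}\le2\|f-f_*\|+C\sqrt{\zeta_1}.$$

Since $\mathcal R(f)\le\frac\Lambda2\|f-f_{\rm opt}\|_{L_2(P_0)}^2$, the regret bound follows. The exceptional events have total probability at most $Cn^{-2}\le1/n$.

Finally, $\Pi_p$ is described by $C(n^2+d^q)$ variables and constraints. A vector $f\in W_1$ belongs to $\mathcal C$ exactly when some $v\ge\pm(f-\bar f)$ satisfies $\max_{w\in W_2}P_n\{w(v-r)\}\le C_2\zeta_q$. Dualizing this maximum gives a linear description of polynomial size, so each projection is a convex quadratic program.

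The coefficients of $\hat\psi_i$ and the vectors being projected may be rounded to multiples of $1/n$. This adds only $O(1/n)$ terms above and keeps bit lengths from growing. For rational data, each program is then solvable in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). $\square$

### The lower bounds

The next lemma adapts the Fourier argument of Kearns (1998) and Blum et al. (1994) to regret. Write $\chi_U(z)=\prod_{i\in U}z_i$.

**Lemma 4.** *Fix $M\ge k\ge1$ and $\Delta>0$. Under $Q$, let $Z$ be uniform on $\{-1,1\}^d$ and independent of a variable $O$. For each $M$-set $S$, let $Q_S$ be a law with*

$$\frac{dQ_S}{dQ}=1+\sum_{U\subseteq S,\ |U|\ge k}c_{S,U}(O)\chi_U(Z),$$

*where the $c_{S,U}$ are bounded uniformly in $S$, $U$, and $d$. Suppose that one Markov kernel maps $Q$ and the $Q_S$ to laws $P_\varnothing$ and $P_S$ of $(X,A,R)$, all having uniform doses and satisfying (SM) with constants free of $d$. Suppose also that the optimal value under each $P_S$ exceeds that under $P_\varnothing$ by at least $2\Delta$. Then, for all large $d$, no SQ algorithm with budget $d^{k/4}$ attains regret $\Delta$ on $\{P_S\}$.*

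**Proof.** Integrating a query $\varphi$ against the kernel gives a function $\sum_U\varphi_U(O)\chi_U(Z)$ with $\sum_UQ\varphi_U^2\le1$. A uniformly random $S$ contains $U$ with probability at most $(M/d)^{|U|}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_S(P_S\varphi-P_\varnothing\varphi)^2\le O(1)\,\mathbb E_S\sum_{U\subseteq S,\ |U|\ge k}Q\varphi_U^2=O(d^{-k}).\tag{8}$$

Let $N=d^{k/4}$. Under $P_S$, answer each query with $P_\varnothing\varphi$ when this is permitted, and with $P_S\varphi$ otherwise.

Fix the algorithm's internal randomness, and let $f$ be its output when every answer is $P_\varnothing\varphi$. By (8) and Markov's inequality, the run under $P_S$ coincides with this run for all but a fraction $O(N^3d^{-k})=o(1)$ of the sets $S$.

By (1), for a small fixed $h$, the bounded statistic $\hat m^{[0]}_{1,h}(f(X_1))$ has mean within $\Delta/4$ of the value of $f$ under each law. By (8), its means under $P_S$ and $P_\varnothing$ differ by less than $\Delta/2$ for all but a fraction $o(1)$ of the sets $S$. For the remaining $S$, the regret of $f$ exceeds $\Delta$. Averaging over the internal randomness gives an $S$ for which the algorithm fails with probability $1-o(1)$. $\square$

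**Proof of Theorem 2.** Oscillating links are a known source of hardness (Song, Zadik, and Bruna 2021). Here we must also give the oscillation a unique highest peak, at a location affine in $x$, without knowing $S$.

Split $[0,1]$ into $2k+1$ equal cells with midpoints $a_j=\frac12+\frac{j}{2k+1}$, $|j|\le k$. Fix a smooth function $b$ supported in $(-\frac12,\frac12)$, with $b(0)=1$ and $0\le b(t)\le1-t^2$ on that interval. Let $\lambda=1/(4k)$. For $a$ in cell $j$ and $x\in\{-1,0,1\}$, put

$$\omega(a)=(-1)^je^{-\lambda j^2/(2k)}\,b\big((2k+1)(a-a_j)\big),\qquad \phi_j(x)=(-1)^x\,\frac{1+\lambda jx/k}{1+\lambda}.$$

Let $p(0)=1/2$ and $p(\pm1)=1/4$. Then $|\phi_j|\le1$ and $\sum_xp(x)\phi_j(x)=0$.

Given a parity observation $(Z,Y)$, draw $A$ uniformly and let $j$ be its cell. Draw the coordinates of $X$ independently, giving the $i$th the value $x$ with probability $p(x)\{1+Z_i\phi_j(x)\}$. Set $R=\{1+Y\omega(A)\}/2$.

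Given $A$, the coordinates of $X$ are independent with law $p$, so $X$ is independent of $A$. Given $A$ and $X=x$, the $Z_i$ are independent with means $\phi_j(x_i)$. Under the null, $m_0=1/2$. Under the alternative, let $j^*=\sum_{i\in S}x_i$. For $a$ in cell $j$,

$$m_0(a,x)=\tfrac12+\tfrac14(-1)^{j-j^*}H(j)\,b\big((2k+1)(a-a_j)\big),\qquad H(t)=e^{-\lambda t^2/(2k)}\prod_{i\in S}\frac{1+\lambda tx_i/k}{1+\lambda}.$$

For $|t|\le k$ we have $H(t)\ge\frac34e^{-3/8}>\frac12$, and

$$\Big|(\log H)'(t)-\frac\lambda k(j^*-t)\Big|\le\frac\lambda k\cdot\frac{k\lambda}{1-\lambda}\le\frac{\lambda}{3k}.$$

If $D=|j-j^*|\ge1$, integration gives

$$\log H(j^*)-\log H(j)\ge\frac\lambda k\Big(\frac{D^2}2-\frac D3\Big)\ge\frac{D^2}{24k^2}.$$

Hence $H(j^*)-H(j)\ge D^2/(48k^2)$. Doses in cell $j$ satisfy $|a-a_{j^*}|\le D/k$, so

$$m_0(a_{j^*},x)-m_0(a,x)\ge(a-a_{j^*})^2/192.$$

The same inequality holds in cell $j^*$ because $b(t)\le1-t^2$. Thus (LIN) holds with $f_{\rm opt}(x)=a_{j^*}$, and (QG) holds with $c=1/192$. Condition (SM) holds with $\gamma=O(k^3)$ and $L=O(k^s)$. The optimal value is at least $5/8$.

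The parity law has density $1+\frac12Y\chi_S(Z)$ with respect to the null. Part (b) therefore follows from Lemma 4.

For part (a), run the algorithm on transformed observations to obtain $\hat f$, using a default dose whenever its time bound is exceeded. On a fresh observation, compute

$$\frac{2k+1}{2}\,I\{A\text{ and }\hat f(X)\text{ lie in the same cell}\}\;Y\,\omega(\hat f(X)).$$

Since $\mathbb E[Y\mid A,X]$ depends on $A$ only through its cell, this statistic has mean $\mathcal V(\hat f)-1/2$. The mean is $0$ under the null. Under the alternative it is at least $1/16$ with probability at least $3/4$. By Hoeffding's inequality, comparing the average of $O(k^2)$ copies with $1/32$ gives the required test. $\square$

**Proof of Theorem 3.** We use moment matching, in the spirit of Diakonikolas, Kane, and Stewart (2017) and Diakonikolas and Kane (2022).

*The two groups.* Fix $k$ and a large integer $M$. Call a signed measure $\sigma$ on $\{0,\dots,M\}$ *invisible* if it annihilates all polynomials of degree below $k$. For any $k$-point subset $J$, Lagrange interpolation gives a signed measure $\sigma^J$ on $J$, linear in $\sigma$, such that

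$$\sigma-\sigma^J\text{ is invisible},\qquad|\sigma^J(j)|\le M^{k-1}\|\sigma\|_1.$$

Let $\nu_0$ be the Binomial$(M,1/2)$ law, and let $a_j=2j/(3M)$. The common and rare groups are indexed by

$$I_0=\{j:|a_j-\tfrac13|\le0.01\},\qquad I_1=\{j:|a_j-\tfrac23|\le0.01\}.$$

The mass $\alpha\equiv1-\nu_0(I_0)$ is exponentially small in $M$. We can therefore fix $M$ so that $M^k\alpha\le1/20$, $I_1$ contains a $k$-point set $J_1$, and $I_0$ contains a $k$-point set $J_0$ on which $\nu_0(j)\ge1/M$.

Let $\sigma$ be the restriction of $\nu_0$ to the complement of $I_0\cup I_1$, and set $\nu=\nu_0-\sigma+\sigma^{J_0}$. This is a probability measure with support $I_0\cup I_1$. It satisfies $\nu(j)\ge1/(2M)$ on $J_0$, and $\nu-\nu_0$ is invisible.

Any function $v$ on $I_l$ extends to $I_0\cup I_1$, linearly in $v$, so that $v\nu$ is invisible. Indeed, with $\sigma_v=v\nu|_{I_l}$, define the extension by $v\nu=\sigma_v-\sigma_v^{J_{1-l}}$.

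Let $u$ be the extension of the constant $1$ on $I_1$. Then $|u|\le2M^k\alpha\le1/10$ on $I_0$. For $l=0,1$, let $v_l(a,\cdot)$ be the extension of $j\mapsto(a-a_j)^2$ from $I_l$. Each $v_l(\cdot,j)$ is a polynomial of degree at most two.

*The curves.* Fix smooth even functions $H$ and $D$, with values in $[0,1]$, that vanish outside $[-0.1,0.1]$. Require $D=1$ on $[-0.04,0.04]$. Require $H$ to be nonincreasing on $[0,\infty)$, equal to $1$ on $[-0.01,0.01]$, and concave on $[-0.04,0.04]$, with $H(0.02)<1$. Let $H_l$ and $D_l$ be their translates centered at $(l+1)/3$. For $j\in I_0\cup I_1$, define

$$m(a,j)=\bar m(a)+\tfrac14u(j)H_1(a)-\vartheta\sum_{l=0}^1D_l(a)v_l(a,j),\qquad\bar m(a)=\tfrac12+\tfrac18H_0(a).$$

Set $\delta=0.03$ and $2\epsilon=\min\{(1-H(0.02))/8,\ 1/10\}$. Then $\dot m(a_j,j)=0$, and $\ddot m(a,j)\le-2\vartheta$ for $|a-a_j|<\delta$. When $\vartheta=0$, every dose with $|a-a_j|\ge\delta$ falls short of $m(a_j,j)$ by at least $2\epsilon$.

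Choose $\vartheta\in(0,1/2]$, depending on $k$, so small that the last term of $m$ and its first $s$ derivatives are bounded by $\epsilon/2$. Then $a_j$ is the unique maximizer, the separation is at least $\epsilon$, and $m\in[0,1]$. Moreover, (SM) holds with constants that do not depend on $k$. The maximum of $m(\cdot,j)$ is $5/8$ for $j\in I_0$ and $3/4$ for $j\in I_1$.

*The laws.* For an $M$-set $S$, let $N_S$ count the $i\in S$ with $Z_i=1$. Under $Q_S$, let $Z$ have density $\nu(N_S)/\nu_0(N_S)$ with respect to the uniform law. Let $A$ be uniform and independent of $Z$, and let $R$ be Bernoulli with mean $m(A,N_S)$. Under $Q$, let $Z$ and $A$ be independent and uniform, and let $R$ be Bernoulli with mean $\bar m(A)$.

For every $a$, the measure $m(a,\cdot)\nu-\bar m(a)\nu_0$ is invisible, and so is $\nu-\nu_0$. Thus, for each value of $O=(A,R)$, the function $dQ_S/dQ-1$ has the form $\sigma'(N_S)/\nu_0(N_S)$ with $\sigma'$ invisible. It is bounded independently of $d$.

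For $U\subseteq S$, the conditional mean $\mathbb E_Q[\chi_U(Z)\mid N_S]$ is a Krawtchouk polynomial of degree $|U|$ in $N_S$. The Fourier coefficients of $dQ_S/dQ-1$ of order below $k$ therefore vanish, as Lemma 4 requires.

Finally, apply the following kernel. With probability $p=\min\{1,F(2\vartheta)\}$, keep the observation and set $X=Z$. Otherwise set $X=0$, draw a uniform dose, and draw a Bernoulli outcome with mean $\bar m(a)-\frac12(a-\frac13)^2$. This last curve has its maximum at $1/3$, separation at least $\epsilon$, and second derivative at most $-1$ within $\delta$ of $1/3$.

The resulting law $P_S$ satisfies (LIN) with

$$f_{\rm opt}(x)=\frac13+\frac1{3M}\sum_{i\in S}x_i.$$

The probability that $X\notin\mathcal E_4(t)$ is zero for $t\le2\vartheta$. It is at most $p\le F(t)$ for $2\vartheta<t\le1$, and at most $1\le F(t)$ for $t>1$. Hence $P_S\in\mathcal M_F$.

The optimal value under $P_S$ exceeds that under $P_\varnothing$ by $p\,\nu(I_1)/8$. Lemma 4 applies with $\Delta_k=p\,\nu(I_1)/16$, which is positive and does not depend on $d$. $\square$
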